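\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hu}{\mathcal H_u}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Sharp Thresholds for Functional Normalizing Flows]{Sharp H\"older Thresholds for Representing Infinite-Dimensional Priors by Functional Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{28C20, 62F15, 35R15, 49Q22}
\keywords{functional normalizing flow, prior learning, Gaussian measure, trace-class Jacobian, prescribed Jacobian equation}

\begin{abstract}
A functional normalizing flow produces a prior on a Hilbert space by transporting a Gaussian measure with a homeomorphism whose derivative is a continuous trace-class perturbation of the identity. We determine how much H\"older regularity guarantees that a prior is of this form. Let the covariance eigenvalues be of order $k^{-p}$, $p>1$, and consider the priors with a bounded $\alpha$-H\"older log-density, $0<\alpha\le1$. All of them are represented exactly if and only if $\alpha>1/(p+1)$. At the critical exponent we construct an explicit prior that cannot be represented even on a small ball. With Hilbert--Schmidt derivatives, as in finite dimensions, every positive exponent suffices. All priors of the class are represented with bounded displacement and bounded trace norm if and only if $\alpha>1/p$, and by the continuous normalizing flows of Zhao, Jia and Zhou if and only if $\alpha=1$. For $\alpha<1/p$, we also find the worst-case order of the approximation error under a budget on the displacement and its Jacobian.
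\end{abstract}

\maketitle

\section{Introduction}

The Bayesian approach to inverse problems for partial differential equations requires a prior measure on a function space \cite{Stuart}. Since such a space carries no Lebesgue measure, a non-Gaussian prior is usually described by its Radon--Nikodym (RN) derivative with respect to a Gaussian measure $\mu_0=\mathcal N(0,\mathcal C_0)$. Normalizing flows are attractive for learning priors because they supply both samples and this derivative.

Zhao, Jia and Zhou \cite{ZJZ}, extending the finite-rank theory of \cite{ZLJZ}, recently developed two such models. A functional normalizing flow is a composition of homeomorphisms $I+F$, where $F$ takes values in the Cameron--Martin space and has a continuous trace-class derivative. A functional continuous normalizing flow (f-CNF) is generated by a vector field that also obeys several uniform bounds. In both cases the transported measure is equivalent to $\mu_0$, and its RN derivative is computed from a Fredholm determinant or a trace. Equivalence itself is known under Hilbert--Schmidt hypotheses \cite{Ramer,Kusuoka,Bogachev,AF}, with a regularized determinant. The trace-class hypothesis might therefore seem to be only a convenience. Transport maps are far from unique, and one could hope to choose among them one with a trace-class derivative. This paper asks when such a choice exists.

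In finite dimensions, the corresponding question is the prescribed Jacobian problem. Positive H\"older densities are Jacobians, whatever the exponent \cite{Moser,DM}, whereas some positive continuous densities are not \cite{BK,McMullen}. For a Gaussian source, the heat-flow map of Kim and Milman \cite{KM} gains one derivative over a H\"older log-density, up to a logarithmic factor and with constants that depend on the dimension \cite{Stephanovitch}. For Lipschitz log-densities, dimension-free Lipschitz bounds are known for this map \cite{FMS,BP} and for the optimal transport map \cite{Gwozdz}. These bounds concern the operator norm of the Jacobian.

In infinite dimensions, optimal transport maps exist under a finite entropy condition \cite{FU}, and their Sobolev regularity in the Hilbert--Schmidt norm is studied in \cite{BKol}. For the related linear equations, Gross \cite{Gross} obtained trace-class second derivatives from Lipschitz data. For H\"older data, Schauder estimates are available in the Hilbert--Schmidt norm \cite{PZ} and in the operator norm \cite{CL}. To our knowledge, no earlier work decides which H\"older classes admit trace-class transport, or gives a H\"older density for which all such transports fail.

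We settle this question when the eigenvalues of $\mathcal C_0$ are of order $k^{-p}$, $p>1$, and the log-density is bounded and $\alpha$-H\"older. There are three contributions.
\begin{enumerate}
\item We construct a prior of H\"older exponent $1/(p+1)$ that no functional normalizing flow represents, even locally. For $\alpha\le1/(p+1)$ this behavior is generic in the sense of Baire. Thus the Dacorogna--Moser theorem fails for Fredholm determinants, although Hilbert--Schmidt flows represent all these priors.
\item We prove that $1/(p+1)$ is sharp. We also show that the threshold moves to $1/p$ when the displacement and the trace norm must be bounded, and that f-CNFs represent the whole class only for $\alpha=1$. Between the first two thresholds, the construction combines an anisotropic diffusion with a flow that does its expensive work far out along one coordinate.
\item For $\alpha<1/p$, we prove that the worst-case total variation error of flows of cost at most $M$, in the sense of \eqref{eq:cost}, has order $M^{-p\alpha/(1-p\alpha)}$. The excess training loss has the square of this order.
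\end{enumerate}

Section~\ref{sec:exact} states the results on exact representation. Section~\ref{sec:learning} treats approximation and the standard reference measures. Section~\ref{sec:conclusion} discusses limitations. The lower bounds are proved in Appendix~\ref{app:lower}, and the flows are constructed in Appendix~\ref{app:upper}.

\section{Exact Representation by Functional Normalizing Flows}\label{sec:exact}

We first fix the classes of priors and flows. We then state the obstructions and the constructions, and combine them in Theorem~\ref{thm:main}.

\subsection{Basic Setting}
Let $\Hu$ be a separable Hilbert space, and let $\mathcal C_0\phi_k=\lambda_k\phi_k$ for an orthonormal basis $\{\phi_k\}_{k\ge1}$. Throughout, we assume that
\begin{equation}\label{eq:decay}
c\,k^{-p}\le\lambda_k\le C\,k^{-p}\qquad\text{for some }p>1 .
\end{equation}
The positive constants $c,C$ may change from line to line. The coordinates $u_k=\lambda_k^{-1/2}\langle u,\phi_k\rangle_{\Hu}$ are independent under $\mu_0$, with the standard normal law $\gamma$. The norms of $\Hu$ and of the Cameron--Martin space $\HH$ are, respectively,
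\[
\|u\|^2=\sum_k\lambda_ku_k^2,\qquad |u|^2=\sum_ku_k^2 .
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $\HH$, $e_k=\sqrt{\lambda_k}\phi_k$ for its basis, and $\E$ for integration against $\mu_0$. The symbols $D$ and $\nabla$ denote the Fr\'echet derivative and gradient along $\HH$, and $\partial_k=\partial/\partial u_k$. The trace class $\mathfrak S_1$ and the Hilbert--Schmidt class $\mathfrak S_2$ on $\HH$ have norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

For $0<\alpha\le1$, let $\PP^\alpha$ be the set of probability densities $\rho$ with respect to $\mu_0$ such that $\log\rho$ is bounded and $\alpha$-H\"older on $\Hu$. Equivalently, $\rho$ is $\alpha$-H\"older, bounded, and bounded away from zero. These sets decrease as $\alpha$ increases. A map $f$ \emph{represents} $\rho$ if $f_\#\mu_0=\rho\mu_0$.

\begin{definition}\label{def:flow}
Let $q\in\{1,2\}$. A map $f=I+F$ on an open set $U\subset\Hu$ is a \emph{$q$-shift} if $F:U\to\HH$ is continuous and differentiable along $\HH$, and $DF:U\to\mathfrak S_q$ is continuous. A \emph{$q$-layer} is a $q$-shift that is a homeomorphism of $\Hu$ and for which no $DF(u)$ has an eigenvalue in $(-\infty,-1]$. A finite composition of $q$-layers is a \emph{trace-class flow} if $q=1$, and a \emph{Hilbert--Schmidt flow} if $q=2$.
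\end{definition}

Trace-class flows are the functional normalizing flows of \cite[Lemma 2.1]{ZJZ}. By the chain rule they are $1$-shifts. We define the \emph{cost} of a $1$-shift on $\Hu$ by
\begin{equation}\label{eq:cost}
\mathcal E(f)=\E\bigl[\,|F|^2+\|DF\|_{\op}^2+\|DF\|_1\bigr]\in[0,\infty].
\end{equation}

\begin{definition}\label{def:field}
A field $h:\Hu\times[0,1]\to\HH$ is \emph{$q$-admissible} if it is bounded, continuous and differentiable along $\HH$, the map $Dh:\Hu\times[0,1]\to\mathfrak S_q$ is continuous, and $\sup\|Dh\|_2<\infty$. Its \emph{flow} is the time-one map of $\dot u=h(u,t)$. An \emph{f-CNF} is the flow of a $1$-admissible field such that
\[
\sup\|\mathcal C_0^{-1}h\|<\infty,\qquad \sup\|Dh\|_1<\infty,\qquad \|h(u,t)-h(u',t)\|\le C\|u-u'\| .
\]
\end{definition}

The last class is that of \cite[Definition 2.7]{ZJZ}, where continuity into $\HH$ is automatic because $|z|^2\le\|\mathcal C_0^{-1}z\|\,\|z\|$. By Lemma~\ref{lem:flow}, the flow of a $q$-admissible field is a finite composition of $q$-layers.

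\subsection{The Obstructions}
For $j\ge0$ put $n_j=2^j$ and $B_j=\{n_j,\dots,2n_j-1\}$. Let $\Pi_j$ be the projection onto the coordinates in $B_j$, and define
\[
Z_j^0(u)=\frac1{\sqrt{n_j}}\sum_{k\in B_j}\bigl(\cos u_k-e^{-1/2}\bigr),\qquad
Z_j^1(u)=\frac1{\sqrt{n_j}}\sum_{k\in B_j}\sin\bigl(\sqrt{n_j}\,u_k\bigr).
\]
For $b\in\{0,1\}$ and $0<\alpha<1$, set
\begin{equation}\label{eq:example}
\rho_{b,\alpha}=1+c_0\sum_{j\ge0}n_j^{-(p+b)\alpha/2}\bigl(\sin Z_j^b-\E\sin Z_j^b\bigr),
\end{equation}
where $c_0>0$ is so small that $\frac12\le\rho_{b,\alpha}\le\frac32$. We check in Appendix~\ref{app:prelim} that $\rho_{b,\alpha}\in\PP^\alpha$.

Call $\rho$ \emph{locally representable} if there are nonempty open sets $U,V\subset\Hu$ and a $1$-shift $f$ that maps $U$ homeomorphically onto $V$, with $f_\#(\mu_0|_U)=(\rho\mu_0)|_V$.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:decay}, and let $\alpha_*=1/(p+1)$.
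\begin{itemize}
\item[(a)] The density $\rho_*=\rho_{1,\alpha_*}\in\PP^{\alpha_*}$ is not locally representable.
\item[(b)] For $0<\alpha\le\alpha_*$, the locally representable densities form a meagre subset of $\PP^\alpha$ in the H\"older norm.
\end{itemize}
\end{theorem}

\begin{remark}
Every finite-dimensional coordinate marginal of $\rho_*\mu_0$ has a smooth positive density, so no fixed discretization detects the obstruction. The measure $\rho_*\mu_0$ is also a posterior. It arises from the prior $\mu_0$ when the bounded H\"older functional $\sqrt{2\log(2/\rho_*)}$ is observed once with standard Gaussian noise and the datum is $0$. Hence the obstruction applies to flows for variational inference as well.
\end{remark}

The second obstruction is global and quantitative. It does not require injectivity. We write $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\begin{lemma}\label{lem:cost}
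Let $0<\alpha<1$, and let $f$ be a $1$-shift on $\Hu$ with $\mathcal E(f)<\infty$. There are numbers $0\le\varepsilon_j\le C(1+\mathcal E(f))$ with $\varepsilon_j\to0$ such that
\[
d_{\rm TV}(f_\#\mu_0,\rho_{0,\alpha}\mu_0)\ge c\,n_j^{-p\alpha/2}-\varepsilon_j\,n_j^{-1/2}\qquad\text{for all }j\ge0 .
\]
The constants do not depend on $f$ or $j$.
\end{lemma}

\subsection{The Constructions}
For $b\in\{0,1\}$ let $\Lambda=\operatorname{diag}(k^{-b})$, and define
\begin{equation}\label{eq:OU}
P_t^bg(u)=\int g\bigl(e^{-t\Lambda}u+(I-e^{-2t\Lambda})^{1/2}\xi\bigr)\,\mu_0(d\xi),\qquad
V_t^b=-\Lambda\nabla\log P_t^b\rho .
\end{equation}
The field $V^0$ drives the probability flow ODE of the Ornstein--Uhlenbeck process \cite{KM,Na}. The field $V^1$ belongs to a diffusion that acts more slowly on high modes.

Let $C_b^1$ be the space of bounded continuous functions on $\Hu$ with a bounded continuous gradient $\nabla g:\Hu\to\HH$. Let $\mathcal U\subset C_b^1$ consist of those $g$ for which $g$ and $\nabla g$ are uniformly continuous, and put $\|g\|_{\mathcal U}=\sup|g|+\sup|\nabla g|$.

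\begin{theorem}\label{thm:heat}
Assume \eqref{eq:decay}, and let $\rho\in\PP^\alpha$.
\begin{itemize}
\item[(a)] After a reversal and change of time, $V^0$ is a $2$-admissible field $h$ whose flow represents $\rho$. If $\alpha>1/p$, then $h$ is $1$-admissible and $\sup\|Dh\|_1<\infty$. If $\rho$ is Lipschitz, the flow is an f-CNF.
\item[(b)] If $\alpha>1/(p+1)$, then $P_1^1\rho\in\mathcal U$, and the flow of a $1$-admissible field transports $(P_1^1\rho)\mu_0$ to $\rho\mu_0$.
\end{itemize}
\end{theorem}

Part (b) leaves us with a density that has one derivative along $\HH$. The next theorem shows that this is enough, provided the trace norm may be unbounded.

\begin{theorem}\label{thm:far}
Assume \eqref{eq:decay}. Every probability density $\rho\in\mathcal U$ with $\inf\rho>0$ is represented by the flow of a $1$-admissible field.
\end{theorem}

\subsection{The Thresholds}
The obstructions and constructions match, including at the endpoints.

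\begin{theorem}\label{thm:main}
Assume \eqref{eq:decay}, and let $0<\alpha\le1$.
\begin{itemize}
\item[(a)] Every $\rho\in\PP^\alpha$ is represented by a Hilbert--Schmidt flow.
\item[(b)] Trace-class flows represent all of $\PP^\alpha$ if and only if $\alpha>1/(p+1)$.
\item[(c)] Trace-class flows of finite cost represent all of $\PP^\alpha$ if and only if $\alpha>1/p$. The same holds for trace-class flows with $\sup(|F|+\|DF\|_1)<\infty$.
\item[(d)] The f-CNFs represent all of $\PP^\alpha$ if and only if $\alpha=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:heat}(a) and Lemma~\ref{lem:flow} give (a) and sufficiency in (c) and (d). For sufficiency in (b), apply Theorem~\ref{thm:far} to $P_1^1\rho$ and compose with the flow of Theorem~\ref{thm:heat}(b).

Necessity in (b) follows from Theorem~\ref{thm:local}(a). For (c), apply Lemma~\ref{lem:cost} to $\rho_{0,1/p}$. The lower bound is $(c-\varepsilon_j)n_j^{-1/2}$, which is positive for large $j$.

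For (d), let $\alpha<1$ and $\rho=1+c_0\sum_jn_j^{-p\alpha/2}\sin u_{n_j}$. For small $c_0$, this belongs to $\PP^\alpha$ by \eqref{eq:lacunary} below. The mean of $u_{n_j}$ under $\rho\mu_0$ is $c_0e^{-1/2}n_j^{-p\alpha/2}$. For an f-CNF, $\|\mathcal C_0^{-1}h\|^2=\sum_kh_k^2/\lambda_k$ is bounded, so $|F_k|\le Ck^{-p/2}$. The mean of $u_{n_j}$ under $f_\#\mu_0$ is therefore $O(n_j^{-p/2})$, and $f$ does not represent $\rho$.
\end{proof}

\begin{remark}
The following heuristic explains the two thresholds. An oscillation of amplitude $a$ and frequency $\omega$, spread over the modes $k\approx n$, is $\alpha$-H\"older when $a\approx(\omega n^{p/2})^{-\alpha}$. Producing it within those modes requires a trace norm of about $a\sqrt n$. The case $\omega=1$ gives the exponent $1/p$. Locally, one can instead bring in mass along a single coordinate, with a rank-one derivative of size $a\omega$. The smaller of these two sizes is largest at $\omega=\sqrt n$, which gives $1/(p+1)$.
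\end{remark}

\begin{remark}
It is suggested in \cite[Section 3.5]{ZJZ} that the probability flow ODE of a diffusion model be used as an f-CNF. For the exact score, Theorem~\ref{thm:heat}(a) verifies the required hypotheses on $\PP^1$. By Theorem~\ref{thm:main}(d), they cannot hold throughout $\PP^\alpha$ for any $\alpha<1$.
\end{remark}

\section{Consequences for Prior Learning}\label{sec:learning}

\subsection{Training under a Budget}
Suppose the data follow $\mu=\rho\mu_0$. The population loss of \cite{ZJZ} for direct data is
\[
-\int\log\frac{df_\#\mu_0}{d\mu_0}\,d\mu=D_{\rm KL}(\mu\,\|\,f_\#\mu_0)-D_{\rm KL}(\mu\,\|\,\mu_0).
\]
The excess loss is thus $D_{\rm KL}(\mu\,\|\,f_\#\mu_0)$. The next theorem quantifies how the cost must grow, in the worst case, as this excess is reduced.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:decay}. Let $0<\alpha<1/p$ and $\vartheta=p\alpha/(1-p\alpha)$.
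\begin{itemize}
\item[(a)] Let $\rho\in\PP^\alpha$ and $\mu=\rho\mu_0$. For every $M\ge C$ there is an f-CNF with $\mathcal E(f)\le M$ and
\[
d_{\rm TV}(f_\#\mu_0,\mu)\le CM^{-\vartheta},\qquad D_{\rm KL}(\mu\,\|\,f_\#\mu_0)\le CM^{-2\vartheta}.
\]
Here $C$ depends only on $\mathcal C_0$, $\alpha$ and a bound for the H\"older norm of $\log\rho$.
\item[(b)] Let $\mu=\rho_{0,\alpha}\mu_0$. There is $c>0$ such that, for all $M\ge1$, every $1$-shift on $\Hu$ with $\mathcal E(f)\le M$ satisfies
\[
d_{\rm TV}(f_\#\mu_0,\mu)\ge cM^{-\vartheta},\qquad D_{\rm KL}(\mu\,\|\,f_\#\mu_0)\ge cM^{-2\vartheta}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Thus f-CNFs attain the best worst-case rate, and neither greater depth nor giving up invertibility improves it.

\subsection{Standard Reference Measures}
Let $\mathcal C_0=(I-a\Delta)^{-2}$, $a>0$, on a cube of dimension $d\le3$ with Neumann or periodic boundary conditions. Then \eqref{eq:decay} holds with $p=4/d$. The table lists the exponents for which each model represents all of $\PP^\alpha$. The three experiments of \cite{ZJZ} use $d=1$.

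\begin{center}
\begin{tabular}{c|cccc}
\hline
$d$ & Hilbert--Schmidt & trace class & trace class, finite cost & f-CNF\\
\hline
$1$ & $\alpha>0$ & $\alpha>1/5$ & $\alpha>1/4$ & $\alpha=1$\\
$2$ & $\alpha>0$ & $\alpha>1/3$ & $\alpha>1/2$ & $\alpha=1$\\
$3$ & $\alpha>0$ & $\alpha>3/7$ & $\alpha>3/4$ & $\alpha=1$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

The trace-class hypothesis behind the Fredholm determinant formula restricts the priors that a flow can represent. For eigenvalues of order $k^{-p}$ and bounded H\"older log-densities, relaxing the f-CNF assumptions extends exact representation from Lipschitz priors to all exponents above $1/p$. Giving up finite cost extends it to all exponents above $1/(p+1)$. No further extension is possible within Definition~\ref{def:flow} for $q=1$.

Several questions remain. The local obstruction concerns injective maps with a continuous trace-class derivative, and does not cover maps that are differentiable only almost everywhere. We have not treated unbounded log-densities. Finally, Theorem~\ref{thm:rate} measures the size of the map, and does not address the number of network parameters or training samples.

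\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Preliminaries}\label{app:prelim}
We use the Gaussian Poincar\'e inequality \cite{Bogachev} in the following form: an $L$-Lipschitz function on $\mathbb R^n$ has variance at most $L^2$ under $\gamma^{\otimes n}$. We also use
\begin{equation}\label{eq:ibp}
\E[u_k\varphi]=\E[\partial_k\varphi],
\end{equation}
valid when $\varphi$ is $C^1$ in $u_k$ and $\varphi,u_k\varphi,\partial_k\varphi$ are integrable. Recall that $\sum_k|\langle Ae_k,e_k\rangle|\le\|A\|_1$.

\textbf{Stein's equation} \cite{Stein}. Let $\zeta$ be a bounded continuous function on $\mathbb R$, possibly Hilbert-valued, with $\int\zeta\,d\gamma=0$. Put
\[
v(s)=S\zeta(s)=e^{s^2/2}\int_s^\infty\zeta(r)e^{-r^2/2}dr=-e^{s^2/2}\int_{-\infty}^s\zeta(r)e^{-r^2/2}dr .
\]
Use the first formula for $s\ge0$ and the second for $s\le0$. Since $e^{s^2/2}\int_{|s|}^\infty e^{-r^2/2}dr\le\min(2,1/|s|)$, we obtain
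\begin{equation}\label{eq:stein}
\zeta(s)=sv(s)-v'(s),\qquad |v|\le2\sup|\zeta|,\qquad |v'|\le2\sup|\zeta| .
\end{equation}
For $\zeta(s)=\sin\omega s$ with $\omega>0$, the second mean value theorem also gives $|v|\le2/\omega$.

\textbf{The examples.} Let $R_j=n_j^{(p+b)/2}$ and $0<\alpha<1$. Splitting the sum at $R_jr=1$ gives
\begin{equation}\label{eq:lacunary}
\sum_jR_j^{-\alpha}\min(1,R_jr)\le Cr^\alpha\qquad(r>0).
\end{equation}
We have $|\nabla Z_j^b|\le n_j^{b/2}$ and $|\Pi_ju|\le Cn_j^{p/2}\|u\|$. Hence $\sin Z_j^b$ is $CR_j$-Lipschitz on $\Hu$, and \eqref{eq:lacunary} shows that $\rho_{b,\alpha}\in\PP^\alpha$.

For fixed $b$, the variables $Z_j^b$ are independent and centered, with variance at most $1$. By the central limit theorem for triangular arrays, they converge in law to $\mathcal N(0,\varsigma_b^2)$, where $\varsigma_0^2=\operatorname{Var}(\cos u_1)$ and $\varsigma_1^2=1/2$. By uniform integrability, and because no $\sin Z_j^0$ is constant,
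\begin{equation}\label{eq:clt}
\lim_{j\to\infty}\E[Z_j^1\sin Z_j^1]=\tfrac12e^{-1/4},\qquad \inf_j\operatorname{Var}(\sin Z_j^0)>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Fix a countable family of nonzero, nonnegative, smooth radial bump functions $\chi$ on $\Hu$, such that each nonempty open set contains the support of one of them. Each $\chi$ is Lipschitz and belongs to $C_b^1$. Moreover $\E\chi>0$, since $\mu_0$ has full support. For bounded measurable $g$, define
\[
\ell_j^\chi(g)=\sqrt{n_j}\,\E[\chi Z_j^1g]=\sum_{k\in B_j}\E\bigl[\chi\sin(\sqrt{n_j}\,u_k)\,g\bigr].
\]

\textbf{Step 1.} We show that if $\rho$ is locally representable, then $\ell_j^\chi(\rho)\to0$ for some $\chi$.

Let $f=I+F:U\to V$ be as in the definition. Choose an open ball $U_0$ whose closure lies in $U$ and on whose closure $|F|+\|DF\|_1$ is bounded. Choose $\chi$ supported in the open set $f(U_0)$. Put $\eta=\chi\circ f$ on $U$ and $\eta=0$ elsewhere. Since $f$ is injective, $\eta$ vanishes outside $U_0$, so $\eta\in C_b^1$. Products with $\eta$ or $\nabla\eta$ are extended by zero.

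Let $\zeta(s)=\sin(\sqrt{n_j}s)$ and $v=S\zeta$, so that $|v|\le2/\sqrt{n_j}$ and $|v'|\le2$. Write $f_k=u_k+F_k$. Then \eqref{eq:stein} and the chain rule give
\[
\zeta(f_k)=u_kv(f_k)-\partial_k[v(f_k)]+F_kv(f_k)+(\partial_kF_k)\,v'(f_k).
\]
Multiply by $\eta$ and apply \eqref{eq:ibp} to $\eta\,v(f_k)$:
\[
\E[\eta\,\zeta(f_k)]=\E\bigl[(\partial_k\eta+\eta F_k)\,v(f_k)+\eta\,(\partial_kF_k)\,v'(f_k)\bigr].
\]
By the pushforward property, the left-hand sides for $k\in B_j$ sum to $\ell_j^\chi(\rho)$. The Cauchy--Schwarz inequality over the $n_j$ indices yields
\[
|\ell_j^\chi(\rho)|\le2\,\E\bigl|\Pi_j(\nabla\eta+\eta F)\bigr|+2\,\E\Bigl[\eta\sum_{k\in B_j}|\partial_kF_k|\Bigr].
\]
Both integrands are bounded uniformly in $j$. They tend to zero pointwise, because $\nabla\eta+\eta F\in\HH$ and $DF\in\mathfrak S_1$. Hence $\ell_j^\chi(\rho)\to0$.

\textbf{Step 2.} We compute the limit for $\rho_*$ and an arbitrary $\chi$ in the family.

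Let $\chi_j$ be the average of $\chi$ over the coordinates in $B_j$. In these coordinates $\chi$ is $Cn_j^{-p/2}$-Lipschitz, so $\E(\chi-\chi_j)^2\le Cn_j^{-p}$. Replacing $\chi$ by $\chi_j$ therefore changes $\ell_j^\chi(g)$ by at most $Cn_j^{(1-p)/2}\sup|g|$, which tends to zero.

The centered variable $Z_j^1$ is independent of $\chi_j$ and the other $Z_i^1$ taken together. Only the $j$th term of \eqref{eq:example} survives, and its coefficient is $c_0n_j^{-1/2}$. By \eqref{eq:clt},
\[
\ell_j^\chi(\rho_*)=c_0\,\E\chi\;\E[Z_j^1\sin Z_j^1]+o(1)\longrightarrow\tfrac12e^{-1/4}c_0\,\E\chi>0 .
\]
Together with Step 1, this proves (a). The same computation gives $\ell_j^\chi(1)\to0$.

\textbf{Step 3.} Let $\mathcal X$ be the Banach space of bounded $\alpha$-H\"older functions of mean zero. The map $\rho\mapsto\rho-1$ identifies $\PP^\alpha$ with an open subset of $\mathcal X$. The set $N_\chi=\{g\in\mathcal X:\ell_j^\chi(g)\to0\}$ is a Borel linear subspace. It is proper, since it omits $\rho_*-1$.

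By Pettis' theorem \cite[Theorem 9.9]{Kechris}, $A-A$ contains a neighborhood of zero whenever $A$ is a nonmeagre Borel set. Thus $N_\chi$ is meagre. If $\rho$ is locally representable, then $\rho-1$ lies in the countable union of the sets $N_\chi$. This proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Write $Z=Z_j^0$ and $\eta_s(u)=\cos Z(u+sF(u))$ for $0\le s\le1$. Then $|\eta_s|\le1$, $|\nabla\eta_s|\le1+\|DF\|_{\op}$, and
\[
\sin Z(f(u))-\sin Z(u)=-\frac1{\sqrt{n_j}}\int_0^1\eta_s\sum_{k\in B_j}F_k\sin(u_k+sF_k)\,ds .
\]
Replacing $\sin(u_k+sF_k)$ by $\sin u_k$ changes the sum by at most $|\Pi_jF|^2$. With $v=S\sin$, equations \eqref{eq:stein} and \eqref{eq:ibp} give
\[
\E[\eta_sF_k\sin u_k]=\E\bigl[v(u_k)(\eta_s\partial_kF_k+F_k\partial_k\eta_s)\bigr].
\]
The required integrability follows from $\mathcal E(f)<\infty$. Therefore $|\E\sin(Z\circ f)-\E\sin Z|\le2\varepsilon_jn_j^{-1/2}$, where
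\[
\varepsilon_j=\E\Bigl[|\Pi_jF|^2+|\Pi_jF|(1+\|DF\|_{\op})+\sum_{k\in B_j}|\partial_kF_k|\Bigr].
\]
Clearly $\varepsilon_j\le C(1+\mathcal E(f))$, and $\varepsilon_j\to0$ by dominated convergence. On the other hand, independence and \eqref{eq:clt} give
\[
\E[\rho_{0,\alpha}\sin Z]-\E\sin Z=c_0n_j^{-p\alpha/2}\operatorname{Var}(\sin Z)\ge2c\,n_j^{-p\alpha/2}.
\]
The integrals of $\sin Z$ under two probability measures differ by at most twice their total variation distance. The lemma follows.
\end{proof}

\section{Construction of the Flows}\label{app:upper}

Differentiability along $\HH$ will be checked coordinatewise. Suppose that $\Phi$ is continuous from $\Hu$ to $\mathbb R$ or $\HH$, and that its partial derivatives are the entries of a norm-continuous operator-valued map $A$. Then $\Phi(u+z)-\Phi(u)=\int_0^1A(u+sz)z\,ds$ for finitely supported $z$, and by continuity for all $z\in\HH$. Hence $D\Phi=A$.

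\subsection{Flows of Admissible Fields}
\begin{lemma}\label{lem:flow}
Let $h$ be $q$-admissible, and put $L=\sup\|Dh\|_{\op}$.
\begin{itemize}
\item[(a)] Its flow $f=I+F$ is a finite composition of $q$-layers, with $|F|\le\sup|h|$, $\|DF\|_{\op}\le Le^L$ and $\|DF\|_q\le e^L\sup\|Dh\|_q$.
\item[(b)] Let $\rho_t$, $0\le t\le1$, be uniformly bounded densities such that $t\mapsto\rho_t(u)$ is continuous for each $u$. Suppose that
\begin{equation}\label{eq:continuity}
\frac d{dt}\E[\varphi\rho_t]=\E\bigl[\langle\nabla\varphi,h(\cdot,t)\rangle\rho_t\bigr]\qquad(\varphi\in C_b^1,\ 0<t<1).
\end{equation}
Then $f_\#(\rho_0\mu_0)=\rho_1\mu_0$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $u$, the equation $\dot z=h(u+z,t)$ in $\HH$ has a right-hand side that is $C^1$ and globally Lipschitz in $z$. It defines maps $f_{s,t}=I+F_{s,t}$ with $f_{t,r}\circ f_{s,t}=f_{s,r}$ for all $r,s,t\in[0,1]$. The displacement is uniformly Lipschitz in $(s,t)$, and Gronwall's inequality gives
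\[
|F_{s,t}(u')-F_{s,t}(u)|\le e^L\int_0^1\bigl|h(u'+F_{s,r}(u),r)-h(u+F_{s,r}(u),r)\bigr|\,dr .
\]
The right-hand side tends to zero as $u'\to u$ in $\Hu$. Thus $F_{s,t}(u)$ is jointly continuous, and $f_{s,t}$ is a homeomorphism with inverse $f_{t,s}$.

The derivative $A=DF_{s,t}(u)$ solves $\partial_tA=Dh(f_{s,t}(u),t)(I+A)$, with $A=0$ at $t=s$. This is a linear equation in $\mathfrak S_q$ with jointly continuous coefficients, so $A$ is jointly continuous in $\mathfrak S_q$. Since $\|I+A\|_{\op}\le e^L$, integration gives the stated bounds and $\|A\|_{\op}\le Le^L|t-s|$. In particular, $f_{s,t}$ is a $q$-layer when $|t-s|$ is small. This proves (a).

For $\varphi\in C_b^1$ put $\varphi_s=\varphi\circ f_{s,1}\in C_b^1$. The identity $\varphi_s=\varphi_t\circ f_{s,t}$ gives $\partial_s\varphi_s=-\langle\nabla\varphi_s,h(\cdot,s)\rangle$. By bounded convergence and \eqref{eq:continuity}, the function $(s,t)\mapsto\E[\varphi_s\rho_t]$ is continuous on $[0,1]^2$ and $C^1$ in the interior. Its two partial derivatives cancel on the diagonal. Hence $\E[(\varphi\circ f)\rho_0]=\E[\varphi\rho_1]$. The space $C_b^1$ contains the sines and cosines of continuous linear functionals, so (b) follows.
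\end{proof}

\subsection{Smoothing Estimates}
Put $\sigma=(1-e^{-2t})^{1/2}$ and $w=e^{-t}/\sigma$. The Gaussian derivative formulas used below are classical \cite{Gross,PZ,CL}. We estimate them separately on each block $B_j$.

\begin{lemma}\label{lem:smooth}
Let $g$ be bounded, with $|g(u)-g(u')|\le m(\|u-u'\|)$ for a continuous, increasing, concave function $m$ vanishing at $0$. For $t>0$ and $q\in\{1,2\}$,
\begin{align}
|\nabla P_t^0g|&\le Cw\sum_jm\bigl(\sigma n_j^{-p/2}\bigr),\label{eq:s1}\\
\|D\nabla P_t^0g\|_q&\le Cw^2\sum_jn_j^{1/q-1/2}\,m\bigl(\sigma n_j^{-p/2}\bigr),\label{eq:s2}\\
\sqrt t\,|\nabla P_t^1g|+t\,\|D(\Lambda\nabla P_t^1g)\|_1&\le C\sum_j\sqrt{(j+1)n_j}\;m\bigl(\sqrt t\,n_j^{-(p+1)/2}\bigr).\label{eq:s3}
\end{align}
Whenever a series converges, the derivatives on its left exist and are continuous in $(u,t)\in\Hu\times(0,\infty)$ in the indicated norms. In that case, for the corresponding $b$, we also have $P_t^bg\in\mathcal U$ and
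\begin{equation}\label{eq:weak}
\frac d{dt}\E[\varphi P_t^bg]=-\E\langle\nabla\varphi,\Lambda\nabla P_t^bg\rangle\qquad(\varphi\in C_b^1).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $a_k=k^{-b}$, $\sigma_k=(1-e^{-2ta_k})^{1/2}$ and $w_k=e^{-ta_k}/\sigma_k$. Then $\sigma_k^2\le2ta_k$ and $w_k^2\le(2ta_k)^{-1}$. Denote the integrand in \eqref{eq:OU} by $G(\xi)$. In this step $\E$ integrates over $\xi$. Differentiating the Gaussian kernel gives
\[
\partial_kP_t^bg=w_ky_k,\qquad \partial_l\partial_kP_t^bg=w_kw_lA_{kl},
\]
where $y_k=\E[G\xi_k]$ and $A_{kl}=\E[G(\xi_k\xi_l-\delta_{kl})]$. These coefficients are continuous in $(u,t)$ and uniformly continuous in $u$. Let $A^{(j)}$ retain the entries with $\max(k,l)\in B_j$, and put
\[
K_j=m\Bigl(\max_{k\in B_j}\sqrt{\lambda_k}\,\sigma_k\Bigr).
\]

Fix the coordinates of $\xi$ outside $B_j$. By concavity of $m$, we have $|G(\xi)-G(\xi')|\le K_j(1+|\xi-\xi'|)$ in the remaining coordinates. The function $\inf_{\xi'}\{G(\xi')+K_j|\xi-\xi'|\}$ is $K_j$-Lipschitz and lies between $G-K_j$ and $G$. By the Poincar\'e inequality, the conditional variance of $G$ is at most $4K_j^2$.

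The functions $\xi_k$, $(\xi_k^2-1)/\sqrt2$ and $\xi_k\xi_l$, with $k\in B_j$ and $l<k$, are orthonormal. Each has mean zero given the coordinates outside $B_j$. Bessel's inequality, applied to $G$ minus its conditional mean, yields
\begin{equation}\label{eq:bessel}
|\Pi_jy|^2+\tfrac12\|A^{(j)}\|_2^2\le4K_j^2 .
\end{equation}

\textbf{Step 2.} Let $W_j$ be the diagonal operator with entries $w_k$ for $k<2n_j$ and zero otherwise. Entrywise,
\[
\nabla P_t^bg=\sum_jW_j\Pi_jy,\qquad D(\Lambda\nabla P_t^bg)=\sum_j\Lambda W_jA^{(j)}W_j .
\]
For $b=0$, we have $K_j\le Cm(\sigma n_j^{-p/2})$ and $\|W_j\|_{\op}=w$. Since $A^{(j)}$ has rank less than $2n_j$, \eqref{eq:bessel} gives \eqref{eq:s1} and \eqref{eq:s2}.

For $b=1$, we have $K_j\le Cm(\sqrt t\,n_j^{-(p+1)/2})$ and
\[
\|W_j\|_{\op}^2\le\frac{n_j}t,\qquad\|\Lambda W_j\|_2^2\le\frac1{2t}\sum_{k<2n_j}\frac1k\le\frac{j+1}{2t}.
\]
Now \eqref{eq:s3} follows from $\|\Lambda W_jA^{(j)}W_j\|_1\le\|\Lambda W_j\|_2\|A^{(j)}\|_2\|W_j\|_{\op}$.

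By concavity, a majorizing series that converges for one $t>0$ converges locally uniformly in $t>0$. It does not depend on $u$. This gives existence and continuity of the derivatives, and $P_t^bg\in\mathcal U$.

\textbf{Step 3.} Let $g_n(u)=g(u_1,\dots,u_n,0,\dots)$. Then
\[
\partial_tP_t^bg_n=\sum_{k\le n}a_k(\partial_k^2-u_k\partial_k)P_t^bg_n,
\]
so \eqref{eq:ibp} gives \eqref{eq:weak} for $g_n$. Moreover, $g_n\to g$ boundedly and pointwise, and Bessel's inequality gives
\[
|\Lambda\nabla P_t^b(g-g_n)|^2\le(2t)^{-1}P_t^b[(g-g_n)^2].
\]
We may thus pass to the limit in \eqref{eq:weak} integrated over a compact subinterval of $(0,\infty)$. The right-hand side of \eqref{eq:weak} is continuous in $t$, so the differential form follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heat}}\label{app:heat}
\begin{proof}
Both semigroups preserve the upper and lower bounds of $\rho$. Consequently,
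\begin{equation}\label{eq:V}
|V_t^b|\le C|\nabla P_t^b\rho|,\qquad
\|DV_t^b\|_q\le C\bigl(\|D(\Lambda\nabla P_t^b\rho)\|_q+|\nabla P_t^b\rho|^2\bigr).
\end{equation}
By \eqref{eq:weak}, the densities $P_t^b\rho$ satisfy the continuity equation with field $V_t^b$. We apply Lemma~\ref{lem:smooth} with $m(r)=Cr^\alpha$.

\textbf{Step 1.} Let $b=0$ and $\kappa(t)=e^{-t}\sigma^{\alpha-2}$. The series in \eqref{eq:s2} converges if $q=2$, and also if $q=1$ and $p\alpha>1$. In these cases
\[
|V_t^0|+\|DV_t^0\|_q\le C\kappa(t).
\]
Let $\beta$ be the probability density on $(0,\infty)$ proportional to $e^{-t/2}t^{\alpha/4-1}$. Let $\tau:(0,1)\to(0,\infty)$ be the inverse of $t\mapsto\int_t^\infty\beta$, so that $\tau'=-1/\beta(\tau)$. Define
\[
h(\cdot,s)=\tau'(s)V^0_{\tau(s)}\quad(0<s<1),\qquad h(\cdot,0)=h(\cdot,1)=0 .
\]
The ratio $\kappa/\beta$ tends to zero at $0$ and at $\infty$. Hence $h$ is $q$-admissible, with $\sup\|Dh\|_q<\infty$. The densities $P^0_{\tau(s)}\rho$ satisfy \eqref{eq:continuity}. They converge pointwise to $1$ as $s\to0$ and to $\rho$ as $s\to1$. By Lemma~\ref{lem:flow}, the flow represents $\rho$.

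\textbf{Step 2.} Suppose in addition that $\rho$ is Lipschitz. Since $p>1$, Lemma~\ref{lem:smooth} with $m(r)=Cr$ gives continuity of $DV^0$ in $\mathfrak S_1$ and $\|DV_t^0\|_1\le Cw$.

The function $P_t^0\rho$ is $Ce^{-t}$-Lipschitz on $\Hu$. Thus $|\langle\nabla P_t^0\rho,z\rangle|\le Ce^{-t}\|z\|$ for $z\in\HH$, which means that
\[
\|\mathcal C_0^{-1}\nabla P_t^0\rho\|^2=\sum_k\lambda_k^{-1}(\partial_kP_t^0\rho)^2\le Ce^{-2t}.
\]
Apply Bessel's inequality to the difference of the functions $G$ at $u$ and $u'$. It gives $|\nabla P_t^0\rho(u)-\nabla P_t^0\rho(u')|\le Cw\|u-u'\|$. Therefore $\|\mathcal C_0^{-1}V_t^0\|$ and the Lipschitz constant of $V_t^0$ on $\Hu$ are at most $Cw$. Since $w\le\kappa$, the field of Step 1 generates an f-CNF.

\textbf{Step 3.} Let $b=1$ and $(p+1)\alpha>1$. The series in \eqref{eq:s3} is at most $Ct^{\alpha/2}$. Hence $P_1^1\rho\in\mathcal U$, and
\[
|V_t^1|+\|DV_t^1\|_1\le Ct^{\alpha/2-1}\qquad(0<t\le1).
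\]
Take $\tau(s)=(1-s)^{4/\alpha}$ and $h(\cdot,s)=\tau'(s)V^1_{\tau(s)}$. Then $|h|+\|Dh\|_1\le C(1-s)$, so $h$ extends by zero to a $1$-admissible field. Lemma~\ref{lem:flow}, applied to $P^1_{\tau(s)}\rho$, proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:far}}
We use Moser's interpolation \cite{Moser}. The idea of exchanging mass with remote regions is familiar from volume forms on noncompact manifolds \cite{GS}. Here it makes a series of trace-class fields locally finite.

\begin{proof}
Put $g=\rho-1$. It suffices to find a time-independent $1$-admissible field $J$ with
\begin{equation}\label{eq:div}
\E[\varphi g]=\E\langle\nabla\varphi,J\rangle\qquad(\varphi\in C_b^1).
\end{equation}
Indeed, $h=J/(1+tg)$ is then $1$-admissible, and $\rho_t=1+tg$ satisfies \eqref{eq:continuity}.

\textbf{Step 1: Lipschitz data.} Let $\tilde g\in\mathcal U$ be Lipschitz on $\Hu$ with mean zero, and put
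\[
J[\tilde g]=\int_0^\infty\nabla P_t^0\tilde g\,dt .
\]
By \eqref{eq:s2}, $\|D\nabla P_t^0\tilde g\|_1\le C_{\tilde g}w^2\sigma$, which is integrable in $t$. Thus $DJ[\tilde g]$ is continuous in $\mathfrak S_1$. Integrating \eqref{eq:weak} over $(0,\infty)$ gives \eqref{eq:div} for the pair $\tilde g$, $J[\tilde g]$.

We also need bounds that do not involve the Lipschitz constant. We have $\nabla P_t^0\tilde g=e^{-t}P_t^0\nabla\tilde g$. Bessel's inequality, applied to each component, gives $\|D\nabla P_t^0\tilde g\|_2\le e^{-t}w\sup|\nabla\tilde g|$. Since $\int_0^\infty e^{-t}w\,dt=1$,
\begin{equation}\label{eq:J}
|J[\tilde g]|\le\|\tilde g\|_{\mathcal U},\qquad\|DJ[\tilde g]\|_2\le\|\tilde g\|_{\mathcal U}.
\end{equation}
If $\tilde g$ does not depend on $u_1$, the first component of $J[\tilde g]$ vanishes.

\textbf{Step 2: approximation.} Let $\bar g(u)=\int g(s,u_2,u_3,\dots)\,\gamma(ds)$. This function belongs to $\mathcal U$ and has mean zero. We claim that it is a limit in $\mathcal U$ of Lipschitz functions that have mean zero and do not depend on $u_1$.

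Put $Q_\delta\varphi(u)=\int\varphi(u+\delta\xi)\,\mu_0(d\xi)$. For bounded uniformly continuous $\varphi$, differentiation of the kernel and Bessel's inequality give $|\nabla Q_\delta\varphi|\le\delta^{-1}\sup|\varphi|$. The same bound for differences of translates shows that $Q_\delta\varphi\in\mathcal U$.

The Lipschitz functions $\bar g^L(u)=\inf_{z\in\Hu}\{\bar g(u+z)+L\|z\|\}$ converge uniformly to $\bar g$ as $L\to\infty$. Hence $Q_\delta\bar g^L\to Q_\delta\bar g$ in $\mathcal U$. Also $Q_\delta\bar g\to\bar g$ in $\mathcal U$ as $\delta\to0$, because $\bar g$ and $\nabla\bar g$ are uniformly continuous. The functions $Q_\delta\bar g^L$ are Lipschitz and independent of $u_1$. Subtracting their means proves the claim.

\textbf{Step 3: one slab for each increment.} For $i\ge0$ choose $\psi_i\in C_c^\infty((i,i+1))$ with $\int\psi_i\,d\gamma=1$, and regard it as a function of $u_1$. By Step 2 and telescoping, $\bar g=\sum_{i\ge0}g_i$. Here each $g_i\in\mathcal U$ is Lipschitz, has mean zero and is independent of $u_1$, and
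\[
\|\psi_i\|_{C^1}\|g_i\|_{\mathcal U}\le2^{-i}\qquad(i\ge1).
\]
Define $J_1=\sum_i\psi_iJ[g_i]$. By \eqref{eq:J}, both $|J_1|$ and $\|DJ_1\|_2$ are bounded. The sum is locally finite on $\Hu$, so $DJ_1$ is continuous in $\mathfrak S_1$, however fast $\|DJ[g_i]\|_1$ grows with $i$.

Apply Step 1 to $g_i$ with the test function $\psi_i\varphi$, and note that $\langle\nabla\psi_i,J[g_i]\rangle=0$. Summing over $i$ gives
\begin{equation}\label{eq:J1}
\E\Bigl[\varphi\sum_i\psi_ig_i\Bigr]=\E\langle\nabla\varphi,J_1\rangle .
\end{equation}

\textbf{Step 4: a rank-one correction.} The remainder $R=g-\sum_i\psi_ig_i$ belongs to $C_b^1$. Its average over $u_1$ is $\bar g-\sum_ig_i=0$. The vector $\nabla'R=(\partial_kR)_{k\ge2}$ therefore also has zero average over $u_1$. Let $S$ act in the variable $u_1$. Then $\partial_1SR=u_1SR-R$ and $\nabla'SR=S\nabla'R$, so $SR\in C_b^1$ by \eqref{eq:stein}.

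The field $J_2=(SR)e_1$ has a bounded continuous derivative of rank at most one, so it is $1$-admissible. By \eqref{eq:ibp},
\[
\E[\varphi R]=\E[(\partial_1\varphi)\,SR]=\E\langle\nabla\varphi,J_2\rangle .
\]
Adding \eqref{eq:J1} shows that $J=J_1+J_2$ satisfies \eqref{eq:div}.
\end{proof}

\section{Approximation under a Budget}\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
\textbf{Upper bound.} Let $K$ be the H\"older constant of $\rho$. For $0<\delta\le1$, the function
\[
u\longmapsto\inf_{z\in\Hu}\bigl\{\rho(u+z)+K\delta^{\alpha-1}\|z\|\bigr\}
\]
lies between $\max(\inf\rho,\rho-K\delta^\alpha)$ and $\rho$. It has the concave modulus of continuity $K\min(r^\alpha,\delta^{\alpha-1}r)$. Normalize it to a probability density $\rho^\delta$. Then $\sup|\rho^\delta-\rho|\le C\delta^\alpha$, and $\rho^\delta$ has modulus $m(r)=C\min(r^\alpha,\delta^{\alpha-1}r)$.

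Let $h$ be the field constructed for $\rho^\delta$ in Step 1 of Appendix~\ref{app:heat}. Its flow $f$ is an f-CNF because $\rho^\delta$ is Lipschitz. Since $m(r)\le Cr^\alpha$, we have $|h|+\|Dh\|_2\le C$ uniformly in $\delta$.

To bound the trace norm, put $r_j=\sigma n_j^{-p/2}$, so that $n_j^{1/2}=(\sigma/r_j)^{1/p}$. Since $\alpha<1/p<1$,
\[
\sum_jn_j^{1/2}m(r_j)\le C\sigma^{1/p}\Bigl(\sum_{r_j\ge\delta}r_j^{\alpha-1/p}+\delta^{\alpha-1}\sum_{r_j<\delta}r_j^{1-1/p}\Bigr)\le C\sigma^{\alpha}\delta^{\alpha-1/p}.
\]
By \eqref{eq:s2} and \eqref{eq:V}, $\|DV_t^0\|_1\le C\delta^{\alpha-1/p}\kappa(t)$. Thus $\|Dh\|_1\le C\delta^{\alpha-1/p}$, and Lemma~\ref{lem:flow} gives $\mathcal E(f)\le C\delta^{\alpha-1/p}$. Choose $\delta$ so that this bound equals $M$. Then $\delta^\alpha\le CM^{-\vartheta}$, which proves the total variation estimate. Moreover,
\[
D_{\rm KL}(\mu\,\|\,\rho^\delta\mu_0)\le\E\bigl[(\rho-\rho^\delta)^2/\rho^\delta\bigr]\le CM^{-2\vartheta}.
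\]

\textbf{Lower bound.} For $M\ge1$, Lemma~\ref{lem:cost} gives
\[
d_{\rm TV}(f_\#\mu_0,\mu)\ge c\,n_j^{-p\alpha/2}-CMn_j^{-1/2}\qquad(j\ge0).
\]
Take the least $j$ for which the second term is at most half the first. Then $n_j^{(1-p\alpha)/2}\le CM$, so $d_{\rm TV}(f_\#\mu_0,\mu)\ge cM^{-\vartheta}$. Pinsker's inequality $D_{\rm KL}\ge2d_{\rm TV}^2$ completes the proof.
\end{proof}

\end{document}
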